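\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Which Sensor Coalitions Can Succeed With the Distributed SG Algorithm? A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which subsets of a sensor network can identify an unknown parameter in $\mathbb R^m$ by running the distributed stochastic gradient (SG) algorithm of Gan and Liu among themselves. For sensors whose signal energies diverge at comparable rates, we determine all possible families of successful subsets, for every $m$ and every network size. No excitation, independence or stationarity is assumed. If $m\le2$, an additional sensor never destroys strong consistency. If $m=3$, it can, but every successful network contains a successful subnetwork of at most three sensors. If $m\ge4$, every family occurs. For instance, a subset may succeed exactly when its size is odd, or all sensors of an arbitrarily large network may be needed to estimate four parameters. Each possible family is realized by unit regressors with which any single sensor would attain a nearly parametric rate by least squares.
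\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ooperation} is attractive in parameter estimation because information is additive: a direction which one sensor does not observe may be observed by another. This idea is usually expressed by a cooperative excitation condition on the sum of the information matrices of the sensors. Conditions of this kind have been used for gossip estimators (cf., \cite{KM}), consensus-based least mean squares (cf., \cite{XG}) and distributed least squares (cf., \cite{XZG}).

Gan and Liu in \cite{GL} proposed a distributed stochastic gradient (SG) algorithm and analyzed it without independence or stationarity of the regressors. For sensors with comparable signal energies $r_k$, they obtained strong consistency when the condition number of the total information matrix is $O((\log r_k)^{1/3})$, under a mild growth condition. They showed by an example that a network may succeed although none of its sensors does. They also observed that one sensor satisfying the excitation condition is enough for the whole network, and interpreted this as saying that the success of one sensor implies the success of all \cite[Remark 3.3]{GL}.

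These observations lead to a general question. Fix the signals of $n$ sensors, and call a subset of the sensors successful if the algorithm is consistent when it is run on that subset alone. \emph{Which families of subsets can be the family of successful subsets?} For stationary ergodic regressors with nonzero second moment matrices $\bm H_i$, a subset $S$ succeeds exactly when $\sum_{i\in S}\bm H_i>0$. In that case a new sensor does no harm, and at most $m$ sensors are needed for $m$ parameters. One would like to know whether these two rules remain true for the nonstationary signals for which the algorithm was designed.

Excitation conditions do not answer this question, since they are only sufficient. For a single sensor, the exponent $1/3$ goes back to Guo \cite{Guo}, and Yao and Zhang in \cite{YZ} raised it to any number less than one. Chen and Guo in \cite{CG} gave a failing sensor for every exponent greater than one. Barabanov and Ortega in \cite{BO} obtained separate necessary and sufficient conditions for the continuous-time gradient flow. Concerning harmful cooperation, the closest work known to us is that of Tu and Sayed \cite{TS}, who showed that a constant-gain consensus network of stable nodes can be unstable. There the update matrix ceases to be a contraction, which cannot happen for the algorithm of \cite{GL}. To our knowledge, the family of successful subsets has not been studied before.

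In this paper, we answer the question completely for sensors with comparable energies. The main contributions are the following.

($i$) For $m=2$, the possible families are exactly the unions of transversal families. A transversal family consists of the subsets that meet each of $m$ given sets covering the network. Thus both rules of the stationary case remain true.

($ii$) For $m=3$, exactly one more building block is allowed, namely an interval $\{T:P\subseteq T\subseteq U\}$ with $1\le|P|\le2$. The first rule breaks down: every proper subnetwork may succeed while the whole network fails. The second rule still holds.

($iii$) For $m\ge4$, every family is possible, so that neither rule holds. In all dimensions, the family is unaffected by the choice of connected graphs, weights and admissible step sizes.

Our constructions use two ideas from other fields. Slowly moving projections carry a vector along with almost no loss. This is the Zeno effect \cite{AV}, and the resulting holonomies have been used as quantum gates (e.g., \cite{MS}). Computing a Boolean function by a product of input-controlled group elements is the idea of Barrington \cite{Ba}.

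The paper is arranged as follows. Section \ref{s2} states the problem. Section \ref{s3} derives the restrictions which hold for $m\le3$. Section \ref{s4} shows that there are no others and gives the classification, Theorem \ref{main}. An example is presented in Section \ref{s5}, and Section \ref{s6} concludes. Two longer proofs are placed in the appendices.

\section{Problem Formulation}\label{s2}

\subsection{Some Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\bm e_1,\dots,\bm e_m$ for the standard basis of $\mathbb R^m$, and $\bm 1$ for a vector of ones. For a nonnegative definite matrix $\bm F$, we put $\|\bm x\|_{\bm F}=(\bm x^T\bm F\bm x)^{1/2}$. Its smallest and second smallest eigenvalues are denoted by $\lambda_{\min}(\bm F)$ and $\sigma(\bm F)$. For a sequence, $\Delta\bm x_j=\bm x_{j+1}-\bm x_j$.

For numbers or symmetric matrices, $a\lesssim b$ means $a\le Cb$ with a constant $C$ independent of the time indices and of any test vector. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For unit vectors, $\rho(\bm x,\bm x')=\min_\pm\|\bm x\pm\bm x'\|$ satisfies the triangle inequality.

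\begin{lemma}\label{lin}
Let $m\ge2$, $\bm F\ge0$ and $\sigma=\sigma(\bm F)$. For unit vectors $\bm x$ and $\bm x'=\bm x+\bm z$, and for any $\bm h\in\mathbb R^m$,
\begin{align}
\sigma\rho^2(\bm x,\bm x')&\le4\big(\|\bm x\|_{\bm F}^2+\|\bm x'\|_{\bm F}^2\big),\label{angle}\\
\sigma|\ip{\bm z}{\bm h}|&\le\sqrt\sigma\|\bm z\|\|\bm h\|_{\bm F}\nonumber\\
&\quad+\big(\sigma\|\bm z\|^2+\|\bm x\|_{\bm F}^2\big)\|\bm h\|.\label{move}
\end{align}
\end{lemma}
\textbf{Proof.} Let $\bm v$ be a unit eigenvector for $\lambda_{\min}(\bm F)$. Then
\[
\sigma\rho^2(\bm x,\bm v)\le2\sigma(1-\ip{\bm x}{\bm v}^2)\le2\|\bm x\|_{\bm F}^2 .
\]
The same holds for $\bm x'$, which gives (\ref{angle}). Next write $\bm h=\bm h'+\beta\bm v$ with $\bm h'\perp\bm v$. We have $\sqrt\sigma\|\bm h'\|\le\|\bm h\|_{\bm F}$ and $|\beta|\le\|\bm h\|$. Since $\ip{\bm z}{\bm x}=-\|\bm z\|^2/2$,
\[
\sigma|\ip{\bm z}{\bm v}|\le\tfrac\sigma2\|\bm z\|^2+\sigma\|\bm z\|\rho(\bm x,\bm v)\le\sigma\|\bm z\|^2+\|\bm x\|_{\bm F}^2 ,
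\]
and (\ref{move}) follows. \eop

Let $V=\{1,\dots,n\}$ be the set of sensors. A \emph{coalition} is a nonempty subset of $V$. Two kinds of families of coalitions will be used. If $V_1,\dots,V_m$ are nonempty, possibly overlapping sets with $V_1\cup\dots\cup V_m=V$, then
\[
\mathcal T(V_1,\dots,V_m)=\{T\subseteq V:\ T\cap V_l\ne\emptyset\text{ for all }l\}
\]
is called an \emph{$m$-transversal family}. If $a,b\in U\subseteq V$, where $a=b$ is allowed, then
\[
\mathcal I(a,b;U)=\{T:\ \{a,b\}\subseteq T\subseteq U\}
\]
is called a \emph{pair interval}.

\subsection{Distributed SG Algorithm on a Coalition}

Sensor $i$ observes
\[
y^i_{k+1}=\bm\theta^T\bm\varphi^i_k+\varepsilon^i_{k+1},\qquad k\ge1,
\]
where $\bm\theta\in\mathbb R^m$ is unknown. Put $r^i_0=1$ and
\[
r^i_k=1+\sum_{l=1}^k\|\bm\varphi^i_l\|^2,\qquad \bm A^i_k=\frac{\bm\varphi^i_k(\bm\varphi^i_k)^T}{r^i_k}.
\]
A \emph{design} for a coalition $S$ consists of a symmetric stochastic matrix $\mathcal A=(a_{il})_{i,l\in S}$ with positive diagonal and connected graph, an integer $Q$ not less than the diameter of that graph, and step sizes $\mu,\nu\in(0,1)$ with $\mu(1+4\nu)<1$. The algorithm of \cite{GL}, run on $S$, is
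\begin{align*}
g^i_k&=\sum_{l\in S}(\mathcal A^Q)_{il}\tr\bm A^l_k,\qquad
\bm\zeta^i_k=g^i_k\sum_{l\in S}a_{il}(\hat{\bm\theta}^i_k-\hat{\bm\theta}^l_k),\\
\hat{\bm\theta}^i_{k+1}&=\hat{\bm\theta}^i_k+\mu\frac{\bm\varphi^i_k}{r^i_k}\big(y^i_{k+1}-(\bm\varphi^i_k)^T\hat{\bm\theta}^i_k\big)\\
&\quad-\mu\nu\sum_{l\in S}a_{il}(\bm\zeta^i_k-\bm\zeta^l_k),\qquad i\in S.
\end{align*}
For $|S|=1$ it is the standard SG algorithm with step size $\mu$. Let $\bm L=\bm I-\mathcal A$, $\bm X_k=\operatorname{diag}(g^i_k)_{i\in S}$ and
\[
\bm G_k=\operatorname{diag}(\bm A^i_k)_{i\in S}+\nu(\bm L\bm X_k\bm L)\otimes\bm I_m .
\]
The transition matrix of the stacked estimation error is
\[
\bm\Psi_S(k,l)=(\bm I-\mu\bm G_{k-1})\cdots(\bm I-\mu\bm G_l).
\]
Since $\|\bm L\|\le2$, we have $0\le\mu\bm G_k<\bm I$. Hence every factor is an invertible contraction.

\begin{assumption}\label{a1}
For all $i$, $r^i_k\to\infty$. Moreover, there is a constant $\gamma$ such that $\max_ir^i_k\le\gamma\min_ir^i_k$ for all $k$.
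\end{assumption}

\begin{assumption}\label{a2}
Let $\mathscr F_k$ be generated by the regressors and noises up to time $k$. There are constants $c>0$ and $\epsilon\in[0,1)$ such that $E(\varepsilon^i_{k+1}|\mathscr F_k)=0$ and $E((\varepsilon^i_{k+1})^2|\mathscr F_k)\le c(r^i_k)^\epsilon$.
\end{assumption}

Assumption \ref{a1} is among the hypotheses of the convergence theorem of \cite{GL}. The noise enters this paper only through the following result.

\begin{lemma}\label{gl}\cite[Theorem 3.1]{GL}
Suppose that Assumptions \ref{a1} and \ref{a2} hold almost surely (a.s.). The estimates of all members of $S$ converge to $\bm\theta$ a.s. for every initial value if and only if $\bm\Psi_S(k,1)\to0$ a.s.
\end{lemma}

We therefore fix a sample path of the regressors satisfying Assumption \ref{a1}. We say that $S$ \emph{succeeds} if $\bm\Psi_S(k,1)\to0$, and that it \emph{fails} otherwise. Lemma \ref{crit} below shows that this does not depend on the design. The family of successful coalitions is denoted by $\mathcal S$. A family is \emph{realizable in dimension $m$} if it equals $\mathcal S$ for some regressors in $\mathbb R^m$ satisfying Assumption \ref{a1}.

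\begin{remark}
Two runs on the same data differ by $\bm\Psi_S(k,1)$ times their initial difference. So if $S$ fails, then for any noise path the initial values which lead to $\bm\theta$ lie in a proper affine subspace.
\end{remark}

\section{Structure of the Successful Coalitions}\label{s3}

We first group the time instants into blocks, as is customary for the SG algorithm (cf., \cite{GL}, \cite{Guo}). Given integers $1=k_0<k_1<\cdots$, set
\[
\bm F^i_j=\sum_{k_j\le k<k_{j+1}}\bm A^i_k,\qquad \bm F^S_j=\sum_{i\in S}\bm F^i_j .
\]

\begin{lemma}\label{blocks}
The blocks can be chosen so that, for a constant $\Gamma$,
\begin{equation}\label{trace}
\tfrac12\le\tr\bm F^i_j\le\Gamma\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\textbf{Proof.} Let $k_{j+1}$ be the least $k>k_j$ with $r^1_{k-1}\ge2\gamma^2r^1_{k_j-1}$. By Assumption \ref{a1},
\[
r^i_{k_{j+1}-1}\ge2r^i_{k_j-1},\qquad r^i_{k_{j+1}-2}\le2\gamma^4r^i_{k_j-1}.
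\]
As $\tr\bm A^i_k=(r^i_k-r^i_{k-1})/r^i_k$, the first inequality gives the lower bound. As $\tr\bm A^i_k\le\min\{1,\log(r^i_k/r^i_{k-1})\}$, the second gives the upper bound with $\Gamma=1+\log(2\gamma^4)$. \eop

Fix any blocks satisfying (\ref{trace}). We say that a bounded sequence $\{\bm x_j\}$ in $\mathbb R^m$ has \emph{costs} $c_j\ge0$ for $S$ if, for all $j$ and all $\bm h\in\mathbb R^m$,
\begin{align}
\|\bm x_j\|^2_{\bm F^S_j}&\le c_j,\label{c1}\\
|\ip{\Delta\bm x_j}{\bm h}|&\le\sqrt{c_j}\,\|\bm h\|_{\bm F^S_j}+c_j\|\bm h\|.\label{c2}
\end{align}
A \emph{survivor} of $S$ is a sequence of unit vectors with summable costs. It is almost unobserved by $S$, and it moves essentially only in directions which $S$ observes. Enlarging $S$ makes (\ref{c1}) harder to satisfy, but it makes (\ref{c2}) easier. This is why cooperation can act in both directions.

By (\ref{c2}) and boundedness, $\|\Delta\bm x_j\|^2\lesssim c_j$. If $\{\bm x'_j\}$ is another bounded sequence, with costs $c'_j$, then
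\begin{align}
|\Delta\ip{\bm x_j}{\bm x'_j}|&\le|\ip{\Delta\bm x_j}{\bm x'_j}|+|\ip{\bm x_j}{\Delta\bm x'_j}|\nonumber\\
&\quad+\|\Delta\bm x_j\|\|\Delta\bm x'_j\|\ \lesssim\ c_j+c'_j.\label{pair}
\end{align}

\begin{remark}\label{norm}
A bounded sequence which has summable costs and does not tend to zero yields a survivor. Indeed, by (\ref{pair}) with $\bm x'_j=\bm x_j$, the norms have a positive limit and $|\Delta(\|\bm x_j\|^{-1})|\lesssim c_j$ for large $j$. Thus $\bm x_j/\|\bm x_j\|$ has costs $O(c_j)$ for large $j$. Finitely many initial terms can be chosen arbitrarily.
\end{remark}

\begin{lemma}\label{crit}
For any design, a coalition fails if and only if it has a survivor.
\end{lemma}

The proof is given in Appendix \ref{appA}.

Put $\widehat{\bm F}^S_j=\bm F^S_j+\bm F^S_{j+1}$. The next lemma shows where transversal families come from. Its proof colors vectors by their dominant coordinate, in the manner of Monsky's coloring of the plane \cite{Mo}.

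\begin{lemma}\label{trans}
If $\sum_j\lambda_{\min}(\widehat{\bm F}^S_j)=\infty$, then there is an $m$-transversal family $\mathcal T$ with $S\in\mathcal T\subseteq\mathcal S$.
\end{lemma}
\textbf{Proof.} Fix $j$ with $\widehat{\bm F}^S_j>0$. For each $i\in V$, the spectral decomposition and (\ref{trace}) give
\[
\widehat{\bm F}^{\{i\}}_j=\sum_{p=1}^m\bm f_{ip}\bm f_{ip}^T,\qquad\|\bm f_{ip}\|\le\|\bm f_{i1}\|\asymp1 .
\]
We say that sensor $i$ owns these vectors. Among the vectors owned by members of $S$, choose $\bm B=[\bm b_1,\dots,\bm b_m]$ with maximal $|\det\bm B|$. By Cramer's rule, the entries of $\bm B^{-1}\bm f_{ip}$ lie in $[-1,1]$ for $i\in S$. Hence $\widehat{\bm F}^S_j\lesssim\bm B\bm B^T$.

We choose a diagonal matrix $\bm D$ such that, for every $i\in V$, any two nonzero entries of $\bm D\bm B^{-1}\bm f_{i1}$ differ in modulus by a factor of at least $2m$. If the numbers $\log D_{ll}$ are chosen one after another, each has to avoid fewer than $nm$ intervals of length $2\log(2m)$. So we can take $1\le D_{ll}\le(2m)^{2nm}$.

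Let $V_l$ consist of the owner of $\bm b_l$ in $S$, together with all $i\in V$ for which the entry of $\bm D\bm B^{-1}\bm f_{i1}$ of largest modulus is the $l$th. These sets cover $V$, and $S$ belongs to $\mathcal T_j=\mathcal T(V_1,\dots,V_m)$.

Note that $\bm D\bm B^{-1}\bm b_l=D_{ll}\bm e_l$ and $\|\bm D\bm B^{-1}\bm f_{i1}\|\ge\|\bm f_{i1}\|/\|\bm B\|\gtrsim1$. Therefore the members of any $T\in\mathcal T_j$ own vectors $\bm f_1,\dots,\bm f_m$ with
\[
\bm D\bm B^{-1}[\bm f_1,\dots,\bm f_m]=(\bm I+\bm E)\bm\Lambda,
\]
where $\bm\Lambda$ is diagonal, $\|\bm\Lambda^{-1}\|\lesssim1$, and the entries of $\bm E$ are at most $1/(2m)$ in modulus. Thus $\|\bm E\|\le1/2$, the $\bm f_l$ are linearly independent, and
\[
\widehat{\bm F}^T_j\ge\sum_l\bm f_l\bm f_l^T\gtrsim\bm B\bm B^T\gtrsim\widehat{\bm F}^S_j .
\]

There are finitely many transversal families. So for one of them, say $\mathcal T$, the sum of $\lambda_{\min}(\widehat{\bm F}^S_j)$ over $\{j:\mathcal T_j=\mathcal T\}$ diverges. Then $\sum_j\lambda_{\min}(\widehat{\bm F}^T_j)=\infty$ for all $T\in\mathcal T$. A survivor of $T$ would give
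\[
\lambda_{\min}(\widehat{\bm F}^T_j)\le\|\bm x_j\|^2_{\bm F^T_j}+\|\bm x_{j+1}-\Delta\bm x_j\|^2_{\bm F^T_{j+1}}\lesssim c_j+c_{j+1},
\]
which is impossible. By Lemma \ref{crit}, $\mathcal T\subseteq\mathcal S$. \eop

In dimension three a coalition can also succeed when the above series converges. The following Helly-type lemma controls this case, and it is the key step of this section.

\begin{lemma}\label{helly}
Let $m=3$ and $\sum_j\lambda_{\min}(\bm F^S_j)<\infty$. Suppose that for all $a,b\in S$ there is a failing coalition $T$ with $\{a,b\}\subseteq T\subseteq S$. Then $S$ fails.
\end{lemma}

The proof joins pieces of the survivors of the subcoalitions into a survivor of $S$. It is given in Appendix \ref{appB}.

\begin{theorem}\label{nec}
Let Assumption \ref{a1} hold.

($i$) If $m=1$, then every coalition succeeds.

($ii$) If $m=2$, then $\mathcal S$ is a union of $2$-transversal families.

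($iii$) If $m=3$, then $\mathcal S$ is a union of $3$-transversal families and pair intervals.

Here and below, the empty union is allowed.
\end{theorem}
\textbf{Proof.} For $m=1$, (\ref{trace}) and (\ref{c1}) exclude survivors. Let $m\in\{2,3\}$, $S\in\mathcal S$ and $\ell_j=\lambda_{\min}(\widehat{\bm F}^S_j)$. We must find a family of the stated kind which contains $S$ and is contained in $\mathcal S$. If $\sum\ell_j=\infty$, Lemma \ref{trans} provides one. So assume that $\sum\ell_j<\infty$.

If $m=3$, then $\sum\lambda_{\min}(\bm F^S_j)<\infty$, and Lemma \ref{helly} gives $a,b\in S$ with $\mathcal I(a,b;S)\subseteq\mathcal S$.

If $m=2$, then $\sigma(\bm F^S_j)\ge1/4$. Let $\bm v_j$ be a unit eigenvector of $\widehat{\bm F}^S_j$ for $\ell_j$. By (\ref{angle}) with $\bm F=\bm F^S_{j+1}$, the signs can be chosen successively so that $\|\Delta\bm v_j\|^2\le16(\ell_j+\ell_{j+1})$. By (\ref{move}) with $\bm F=\bm F^S_j$, the sequence $\{\bm v_j\}$ has costs $O(\ell_j+\ell_{j+1})$. It is a survivor, which contradicts $S\in\mathcal S$. \eop

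\section{Realization of the Successful Coalitions}\label{s4}

In this section, we prove the converse of Theorem \ref{nec} and treat $m\ge4$. Throughout, $m\ge2$.

A \emph{stage} assigns to each sensor a list of at least one and at most $m$ smooth curves $\bm u(t)$, $t\in[0,1]$, of unit vectors. For a coalition $T$, let $\bm M_T(t)=\sum\bm u(t)\bm u(t)^T$, where the sum runs over the lists of its members. A \emph{track} of $T$ is a smooth curve $\bm p(t)$ with
\begin{equation}\label{track}
\bm M_T(t)\bm p(t)=0,\qquad\dot{\bm p}(t)=\sum\beta_{\bm u}(t)\bm u(t),
\end{equation}
where the sum runs over the same lists and the coefficients are bounded. A track has constant norm. Its negative is a track, and its time reversal is a track of the reversed stage.

A \emph{program} is a finite sequence of stages. It \emph{sends} $\bm p$ to $\bm p'$ for $T$ if there are tracks of $T$ in the successive stages, each starting where the previous one ends, which lead from $\bm p$ to $\bm p'$. A program \emph{recognizes} a family $\mathcal F$ if it sends $\bm e_m$ to $\pm\bm e_m$ for every coalition $T\notin\mathcal F$, and if one of the following holds for every $T\in\mathcal F$:

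(R1) $\bm M_T(0)$ is nonsingular in some stage;

(R2) an initial part of the program sends $\bm e_m$, for $T$, to a vector in the range of the matrix $\bm M_T(0)$ of the next stage.

The stage in which every list is $\{\bm e_1,\dots,\bm e_{m-1}\}$ is called the \emph{reset}. The constant curve $\bm e_m$ is a track of it for every coalition.

\begin{lemma}\label{real}
Suppose that each of $\mathcal F_1,\dots,\mathcal F_s$ $(s\ge0)$ is recognized by a program. Then there are deterministic unit regressors such that $\mathcal S=\mathcal F_1\cup\dots\cup\mathcal F_s$ and, for every $i$ and all large $k$,
\begin{equation}\label{exc}
\lambda_{\min}\Big(\sum_{l=1}^k\bm\varphi^i_l(\bm\varphi^i_l)^T\Big)\gtrsim\frac{k}{\log k\,(\log\log k)^2}.
\end{equation}
\end{lemma}
\textbf{Proof.} Take $k_j=2^j$. For unit regressors $r^i_k=k+1$, so Assumption \ref{a1} holds and (\ref{trace}) holds with $\Gamma=1$.

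Divide the blocks into consecutive rounds $q=1,2,\dots$. Each round runs through the $s$ programs, with a reset before each of them and a reset at the end. In round $q$, every stage occupies $N=q^2$ blocks, which receive its lists at $t=0,1/N,\dots,(N-1)/N$. Let $\bm M_{T,j}$ be the matrix $\bm M_T(t)$ which belongs to block $j$.

Put $\eta_j=1/(j\log^2j)$. In block $j$, each sensor first uses each of $\bm e_1,\dots,\bm e_m$ exactly $\lceil2^j\eta_j\rceil$ times as its regressor. For the rest of the block it cycles through its list. This makes sense for large $j$, and in the finitely many other blocks we use $\bm e_1$. The first part of each block gives (\ref{exc}). Since $r^i_k\asymp2^j$ in block $j$, we have for large $j$
\begin{equation}\label{FM}
\bm F^T_j\asymp\bm M_{T,j}+\eta_j\bm I .
\end{equation}

If a unit track is sampled at the points $t$ above, its increments are $\dot{\bm p}(t)/N+O(N^{-2})$. By (\ref{track}) and (\ref{FM}), its costs are $O(N^{-2}+\eta_j)$. Their total over round $q$ is therefore at most a constant times
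\begin{equation}\label{round}
q^{-2}+\sum_{j\text{ in round }q}\eta_j ,
\end{equation}
which is summable in $q$. If $T$ lies in none of the families, its tracks can be joined through all rounds, after changing signs where necessary. This gives a survivor, so $T$ fails.

Now let $T$ lie in one of the families, and suppose that it has a survivor $\{\bm x_j\}$. By (\ref{c1}) and (\ref{FM}),
\begin{equation}\label{small}
\|\bm x_j\|_{\bm M_{T,j}}\to0 .
\end{equation}
This rules out (R1) for the corresponding program, since the same nonsingular matrix would occur in every round. So (R2) holds, with some end vector $\bm p'$. In round $q$, let $j_q$ be the first block of the program, and let $j'_q$ be the first block of the next stage named in (R2). Block $j_q-1$ belongs to a reset, so (\ref{small}) and $\Delta\bm x_j\to0$ give $|\ip{\bm x_{j_q}}{\bm e_m}|\to1$. Apply (\ref{pair}) to $\{\bm x_j\}$ and the sampled tracks, and sum over $j_q\le j<j'_q$. By (\ref{round}) we get $|\ip{\bm x_{j'_q}}{\bm p'}|\to1$. But $\bm p'$ lies in the range of the fixed matrix $\bm M_{T,j'_q}$, so this contradicts (\ref{small}). Hence $T$ succeeds. \eop

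It remains to write down the programs.

\begin{lemma}\label{p1}
Every $m$-transversal family is recognized by a program.
\end{lemma}
\textbf{Proof.} Let $\bm g_l=\bm e_l$ for $l<m$ and $\bm g_m=-(\bm e_1+\dots+\bm e_{m-1})$. Let $\bm u_l(t)$ be the unit vector in the direction of $\bm g_l+t\bm e_m$. Any $m-1$ of these vectors are linearly independent for all $t\in[0,1]$, and all $m$ are independent at $t=1$. In the first stage, sensor $i$ has the list $\{\bm u_l:i\in V_l\}$. The second stage is the reverse of the first.

If $T$ meets every $V_l$, then (R1) holds in the second stage. Otherwise, the distinct curves in the lists of $T$ form a matrix $\bm U(t)$ of full column rank. The solution of
\[
\dot{\bm p}=-\bm U(\bm U^T\bm U)^{-1}\dot{\bm U}^T\bm p,\qquad\bm p(0)=\bm e_m,
\]
keeps $\bm U^T\bm p=0$, so it is a track. Followed by its reversal, it leads back to $\bm e_m$. \eop

\begin{lemma}\label{p2}
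For $m=3$, every pair interval $\mathcal I(a,b;U)$ is recognized by a program.
\end{lemma}
\textbf{Proof.} For $R\subseteq V$, define a stage $\mathsf K(R)$ as follows. Every list contains $\bm e_1$. The lists of the sensors in $R$ also contain $\cos\alpha\,\bm e_2+\sin\alpha\,\bm e_3$, where $\alpha=\pi t/2$. If $T$ meets $R$, then $\cos\alpha\,\bm e_3-\sin\alpha\,\bm e_2$ is a track from $\bm e_3$ to $-\bm e_2$. Otherwise, every constant vector orthogonal to $\bm e_1$ is a track.

Let $\mathsf K^-(R)$ be the reversed stage. Let $\mathsf C$ be the stage in which sensor $b$ has the list $\{\bm e_1,\bm e_2\}$ and the others have $\{\bm e_1\}$. With $U'=V\setminus U$, the program is
\[
\mathsf K(U'\cup\{a\}),\ \ \mathsf K^-(U'),\ \ \mathsf C,\ \ \mathsf K(U'),\ \ \mathsf K^-(U'\cup\{a\}).
\]
Table \ref{tab} lists the tracks starting from $\bm e_3$. Its first three rows cover the coalitions outside $\mathcal I(a,b;U)$. In the last row (R2) holds, because $\bm e_2$ is in the list of $b$ in stage $\mathsf C$. \eop

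\begin{table}[!ht]
\caption{Position of the track after each stage}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Coalition&1&2&3&4&5\\\hline
$T\not\subseteq U$&$-\bm e_2$&$\bm e_3$&$\bm e_3$&$-\bm e_2$&$\bm e_3$\\
$T\subseteq U$, $a\notin T$&$\bm e_3$&$\bm e_3$&$\bm e_3$&$\bm e_3$&$\bm e_3$\\
$T\subseteq U$, $a\in T$, $b\notin T$&$-\bm e_2$&$-\bm e_2$&$-\bm e_2$&$-\bm e_2$&$\bm e_3$\\
$T\subseteq U$, $a,b\in T$&$-\bm e_2$&$-\bm e_2$&(R2)&&\\\hline
\end{tabular}
\end{table}

With a fourth dimension, a sensor can act on a whole plane of errors at once. It then no longer matters where in that plane the other sensors have left the error.

\begin{lemma}\label{p3}
For $m\ge4$, every family $\mathcal F$ of coalitions is recognized by a program.
\end{lemma}
\textbf{Proof.} The plane $\Pi=\operatorname{span}\{\bm e_{m-1},\bm e_m\}$ is orthogonal to $\bm e_1$ and $\bm e_2$. For $R\subseteq V$ and a unit vector $\bm w\in\Pi$, define a stage $\mathsf H(R,\bm w)$ as follows. Every list contains $\bm e_1$, and the lists of the sensors in $R$ also contain
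\[
\bm u(t)=\cos(\pi t)\bm e_2+\sin(\pi t)\bm w .
\]
Let $\bm p\in\Pi$. If $T\cap R=\emptyset$, the constant $\bm p$ is a track. Otherwise, put
\[
\bm p(t)=\bm p+\ip{\bm p}{\bm w}\big((\cos(\pi t)-1)\bm w-\sin(\pi t)\bm e_2\big).
\]
This curve is orthogonal to $\bm e_1$ and $\bm u(t)$, and its derivative is $-\pi\ip{\bm p}{\bm w}\bm u(t)$. So it is a track, and it ends at $\bm p-2\ip{\bm p}{\bm w}\bm w$. Thus the stage acts on $\Pi$ as a reflection if $T$ meets $R$, and as the identity otherwise.

Call a real function $f$ on the coalitions \emph{attainable} if some program acts on $\Pi$, for every $T$, as the rotation through the angle $f(T)$. Constants are attainable by two stages with $R=V$, since every rotation is a product of two reflections. Sums of attainable functions are attainable by concatenation. Conjugation by a reflection inverts a rotation. Hence placing $\mathsf H(\{i\},\bm e_m)$ before and after a program for $f$ attains $(-1)^{|T\cap\{i\}|}f(T)$.

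It follows that all linear combinations of the functions $T\mapsto(-1)^{|T\cap R|}$, $R\subseteq V$, are attainable. These are the characters of $\{0,1\}^n$, so every function is attainable. Take $f=\pi/2$ on $\mathcal F$ and $f=0$ elsewhere, and append a reset. For $T\notin\mathcal F$, the program sends $\bm e_m$ to itself. For $T\in\mathcal F$, the track enters the reset at $\pm\bm e_{m-1}$, which is (R2). \eop

We can now state the main result.

\begin{theorem}\label{main}
Let $n\ge1$, and let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,n\}$.

($i$) $\mathcal F$ is realizable in dimension $1$ if and only if it contains all coalitions.

($ii$) $\mathcal F$ is realizable in dimension $2$ if and only if it is a union of $2$-transversal families.

($iii$) $\mathcal F$ is realizable in dimension $3$ if and only if it is a union of $3$-transversal families and pair intervals.

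($iv$) $\mathcal F$ is realizable in every dimension $m\ge4$.

Every realizable family is realized, for all designs at once, by deterministic unit regressors which satisfy (\ref{exc}) at every sensor.
\end{theorem}
\textbf{Proof.} Necessity is Theorem \ref{nec}. For sufficiency, take $\varphi^i_k=1$ if $m=1$, and combine Lemma \ref{real} with Lemmas \ref{p1}--\ref{p3} if $m\ge2$. Independence of the design is Lemma \ref{crit}. \eop

\begin{corollary}\label{cor}
Let $n\ge2$, and let Assumption \ref{a1} hold.

($i$) If $m\le2$, every coalition containing a successful coalition succeeds. If $m\ge3$, it can happen that $V$ fails while all other coalitions succeed.

($ii$) If $m\le3$, every successful coalition contains a successful coalition of at most $m$ sensors. If $m\ge4$, it can happen that $V$ succeeds while all other coalitions fail.
\end{corollary}
\textbf{Proof.} Transversal families are closed under taking supersets. The family of proper coalitions is the union of the pair intervals $\mathcal I(a,a;U)$ with $a\in U\ne V$. This gives ($i$). Each member of an $m$-transversal family contains a member of size at most $m$, and each member of a pair interval contains a member of size at most two. Together with Theorem \ref{main}($iv$), this gives ($ii$). \eop

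\begin{remark}
By Corollary \ref{cor}, the principle that one successful sensor makes the network successful holds without an excitation condition exactly when $m\le2$. For $m\ge3$, the excitation condition in \cite[Remark 3.3]{GL} cannot be replaced by the consistency of that sensor, or even of all proper subnetworks.
\end{remark}

\begin{remark}
The failures in Theorem \ref{main} are not caused by a lack of information. If the noise has bounded conditional moments of some order greater than two, the squared error of least squares is $O(\log\lambda_{\max}/\lambda_{\min})$ a.s., in terms of the extreme eigenvalues of the information matrix \cite{LW}. By (\ref{exc}), each sensor alone would thus attain the squared error $O((\log k\log\log k)^2/k)$.
\end{remark}

\begin{remark}
The exponent of $\log k$ in (\ref{exc}) cannot be lowered. By \cite[Theorem 6]{YZ}, a single sensor with unit regressors and condition number $O((\log k)^\alpha)$, $\alpha<1$, succeeds with $\mu=1$. The proof of Lemma \ref{crit} also covers a single sensor with $\mu=1$, because $\bm A^i_k<\bm I$. So with an exponent less than one, all singletons would belong to $\mathcal S$. The case $n=1$, $\mathcal F=\emptyset$ of Theorem \ref{main} corresponds to the counterexample of \cite{CG}.
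\end{remark}

\section{An Example}\label{s5}

In this section, we give explicit signals for which each new sensor reverses the outcome.

\begin{example}
Let $m=4$ and $\bm w=(\bm e_3+\bm e_4)/\sqrt2$. Consider the program
\[
\mathsf H(\{1\},\bm e_3),\ \mathsf H(\{1\},\bm w),\ \dots,\ \mathsf H(\{n\},\bm e_3),\ \mathsf H(\{n\},\bm w),
\]
followed by a reset. The two stages of sensor $i$ turn the plane $\Pi$ through a right angle if $i\in T$, and leave it fixed otherwise. So $\bm e_4$ enters the reset as $\pm\bm e_4$ if $|T|$ is even, and as $\pm\bm e_3$ if $|T|$ is odd. With the regressors of Lemma \ref{real} and any noise satisfying Assumption \ref{a2}, the distributed SG algorithm on $T$ is strongly consistent for all initial values if and only if $|T|$ is odd.
\end{example}

For $n\ge4$, this behavior is impossible when $m\le3$. A transversal family containing a triple also contains a coalition of size four, and a pair interval containing a triple also contains a coalition of size two.

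\section{Concluding Remarks}\label{s6}

This paper determined all families of coalitions on which the distributed SG algorithm can be consistent when the sensors have comparable, divergent energies. An additional sensor is harmless up to dimension two, a small successful subnetwork exists up to dimension three, and no restriction remains from dimension four on. The examples are asymptotic: their regressors turn slowly on the time scale $\log k$, and we make no claim about the size of the effect over short horizons. It would be of interest to find the corresponding classification for directed graphs, and to decide which families occur when the regressors are generated by a given class of adaptive controllers.

\appendices

\section{Proof of Lemma \ref{crit}}\label{appA}

\textbf{Proof.} Fix $S$ and a design. Put $\bm C_k=\mu\bm G_k$, and let $\bm H_j$ and $\bar{\bm X}_j$ be the sums of $\bm C_k$ and $\bm X_k$ over block $j$. Then
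\[
\bm H_j=\mu\operatorname{diag}(\bm F^i_j)_{i\in S}+\mu\nu(\bm L\bar{\bm X}_j\bm L)\otimes\bm I_m .
\]
Since $\mathcal A^Q$ is stochastic, (\ref{trace}) gives $\frac12\bm I\le\bar{\bm X}_j\le\Gamma\bm I$. In particular, the sum of $\|\bm C_k\|$ over block $j$ is at most $\tr\bm H_j\lesssim1$.

Let $\bm Z$ be a stacked vector with components $\bm z^i$, $i\in S$, and mean $\bar{\bm z}$. The kernel of $\bm L$ is spanned by $\bm 1$, and $\|\bar{\bm z}\|^2_{\bm F^i_j}\le2\|\bm z^i\|^2_{\bm F^i_j}+2\Gamma\|\bm z^i-\bar{\bm z}\|^2$. Hence
\begin{gather}
\|\bar{\bm z}\|^2_{\bm F^S_j}+\|\bm Z-\bm1\otimes\bar{\bm z}\|^2\lesssim\|\bm Z\|^2_{\bm H_j},\label{H1}\\
\|\bm1\otimes\bm h\|^2_{\bm H_j}=\mu\|\bm h\|^2_{\bm F^S_j}.\label{H2}
\end{gather}

Consider a solution of $\bm Y_{k+1}=(\bm I-\bm C_k)\bm Y_k$, $k\ge k_J$, and put $d_j=\sum_{k_j\le k<k_{j+1}}\|\bm Y_k\|^2_{\bm C_k}$. From $\bm C_k^2\le\bm C_k$ we get $\|\bm Y_{k+1}\|^2\le\|\bm Y_k\|^2-\|\bm Y_k\|^2_{\bm C_k}$, and so
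\begin{equation}\label{energy}
\sum_{j\ge J}d_j\le\|\bm Y_{k_J}\|^2 .
\end{equation}
For $k_j\le k\le k_{j+1}$ and any $\bm Z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|\ip{\bm Y_k-\bm Y_{k_j}}{\bm Z}|=\Big|\sum_{l=k_j}^{k-1}\bm Y_l^T\bm C_l\bm Z\Big|\le\sqrt{d_j}\,\|\bm Z\|_{\bm H_j}.
\end{equation}
Thus $\|\bm Y_k-\bm Y_{k_j}\|^2\lesssim d_j$, and
\[
\|\bm Y_{k_j}\|^2_{\bm H_j}\le2d_j+2\sum_{k=k_j}^{k_{j+1}-1}\|\bm C_k\|\|\bm Y_k-\bm Y_{k_j}\|^2\lesssim d_j .
\]
Let $\bar{\bm y}_j$ be the mean of the components of $\bm Y_{k_j}$. By (\ref{H1}), (\ref{H2}) and (\ref{CS}),
\begin{gather}
\|\bar{\bm y}_j\|^2_{\bm F^S_j}+\|\bm Y_{k_j}-\bm1\otimes\bar{\bm y}_j\|^2\lesssim d_j,\label{y1}\\
|\ip{\Delta\bar{\bm y}_j}{\bm h}|\lesssim\sqrt{d_j}\,\|\bm h\|_{\bm F^S_j}.\label{y2}
\end{gather}
The constants do not depend on $J$ or on the solution.

Suppose that $S$ fails. Then for some solution with $J=0$, the norm $\|\bm Y_k\|$ decreases to a positive limit. By (\ref{energy}), (\ref{y1}) and (\ref{y2}), the sequence $\{\bar{\bm y}_j\}$ is bounded, has summable costs and does not tend to zero. Remark \ref{norm} gives a survivor.

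Conversely, let $\{\bm x_j\}$ be a survivor with costs $c_j$. Start a solution at $\bm Y_{k_J}=\bm1\otimes\bm x_J$. Then $\|\bar{\bm y}_j\|\le1$, $\sum_{j\ge J}d_j\le n$ and $\ip{\bm x_J}{\bar{\bm y}_J}=1$. The first inequality in (\ref{pair}), together with (\ref{c1}), (\ref{c2}), (\ref{y1}) and (\ref{y2}), yields
\[
|\Delta\ip{\bm x_j}{\bar{\bm y}_j}|\lesssim\sqrt{c_jd_j}+c_j .
\]
The sum of the right-hand side over $j\ge J$ is at most $\sqrt{n\tau_J}+\tau_J$, where $\tau_J=\sum_{j\ge J}c_j$. For large $J$ we conclude that $\ip{\bm x_j}{\bar{\bm y}_j}\ge1/2$ for all $j\ge J$. Hence $\bm\Psi_S(k,k_J)\not\to0$. Since $\bm\Psi_S(k_J,1)$ is invertible, $S$ fails. \eop

\section{Proof of Lemma \ref{helly}}\label{appB}

\textbf{Proof.} Write $\bm F_j=\bm F^S_j$ and $\sigma_j=\sigma(\bm F_j)$. Let $\bm v_j$ be a unit eigenvector for $\lambda_{\min}(\bm F_j)$. By a pair we mean a subset $P\subseteq S$ with one or two elements. For each pair $P$, take a survivor $\{\bm x^P_j\}$ of a failing coalition between $P$ and $S$. There is one summable sequence $c_j\ge\lambda_{\min}(\bm F_j)$ such that, for all $P$, $j$ and $\bm h$,
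\begin{gather}
\|\bm x^P_j\|^2_{\bm F^P_j}\le c_j,\label{P1}\\
|\ip{\Delta\bm x^P_j}{\bm h}|\le\sqrt{c_j}\,\|\bm h\|_{\bm F_j}+c_j\|\bm h\|.\label{P2}
\end{gather}
We construct a survivor of $S$ in four steps.

\textbf{Step 1: Two matrix inequalities.}

We first show that for every $a\in S$,
\begin{equation}\label{one}
\|\bm h\|^2_{\bm F_j}\lesssim\|\bm h\|^2_{\bm F^a_j}+\sigma_j\|\bm h\|^2 .
\end{equation}
This is clear if $\sigma_j\ge1/8$. Otherwise, let $\bm u$ be a unit eigenvector for the largest eigenvalue of $\bm F_j$. Since $\bm F^a_j\le\bm F_j$, we have $\|\bm u\|^2_{\bm F^a_j}\ge\tr\bm F^a_j-2\sigma_j\ge1/4$. Write $\bm h=\beta\bm u+\bm h'$ with $\bm h'\perp\bm u$. Then $\|\bm h'\|_{\bm F^a_j}\le\sqrt{\sigma_j}\|\bm h\|$, and so
\[
|\beta|/2\le\|\bm h\|_{\bm F^a_j}+\sqrt{\sigma_j}\|\bm h\| .
\]
As $\|\bm h\|^2_{\bm F_j}\le n\Gamma\beta^2+\sigma_j\|\bm h\|^2$, we obtain (\ref{one}).

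Next, for each $j$ there are $a,b\in S$ and a map $d:S\to\{a,b\}$ such that the pairs $P_0=\{a,b\}$ and $P_i=\{i,d(i)\}$ satisfy
\begin{equation}\label{two}
\sigma(\bm F^{P_i}_j)\gtrsim\sigma_j\qquad\text{for all }i\in S\cup\{0\}.
\end{equation}
To see this, write $\bm F^i_j=\sum_{p=1}^3\bm f_{ip}\bm f_{ip}^T$ with $\|\bm f_{ip}\|\le\|\bm f_{i1}\|\asymp1$. By the Cauchy--Binet formula, the second elementary symmetric function of the eigenvalues of $\bm F^T_j$ is the sum of $\|\bm f\times\bm f'\|^2$ over all unordered choices of two of the vectors $\bm f_{ip}$, $i\in T$. The largest eigenvalue is of order one. So for every coalition $T$,
\[
\sigma(\bm F^T_j)\asymp\max\big\{\|\bm f_{ip}\times\bm f_{i'p'}\|^2:\ i,i'\in T,\ p,p'\le3\big\}.
\]
Let the maximum for $T=S$ be attained by vectors $\bm f$ and $\bm f'$ of sensors $a$ and $b$. The sine of the angle between two lines satisfies the triangle inequality, since it is the norm of the difference of their orthogonal projections. Hence
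\[
\|\bm f_{i1}\|\|\bm f\times\bm f'\|\le\|\bm f'\|\|\bm f_{i1}\times\bm f\|+\|\bm f\|\|\bm f_{i1}\times\bm f'\|,
\]
and (\ref{two}) follows.

If $\sum\sigma_j<\infty$, then (\ref{P1})--(\ref{one}) show that any $\{\bm x^P_j\}$ is already a survivor of $S$. So assume that $\sum\sigma_j=\infty$. Divide the indices into consecutive finite intervals $J_1,J_2,\dots$ with
\[
1\le s_l\triangleq\sum_{j\in J_l}\sigma_j\le1+n\Gamma ,
\]
and put $W_l=J_l\cup J_{l+1}$.

\textbf{Step 2: Survivors which are close once stay close.}

Let $W$ be one of the intervals $J_l$ or $W_l$. Let $\bm z_j=\bm x^P_j\pm\bm x^{P'}_j$ with a fixed sign. Suppose that for some numbers $c'_j\ge c_j$,
\begin{equation}\label{hyp}
\|\bm z_j\|^2_{\bm F_j}\lesssim c'_j+\sigma_j\|\bm z_j\|^2,\qquad j\in W .
\end{equation}
We claim that
\begin{equation}\label{prop}
\max_{j\in W}\|\bm z_j\|^2\lesssim\min_{j\in W}\|\bm z_j\|^2+\sum_{j\in W}c'_j .
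\end{equation}
Indeed, by (\ref{P2}) and (\ref{hyp}),
\begin{align*}
\big|\Delta\|\bm z_j\|^2\big|&\le2|\ip{\Delta\bm z_j}{\bm z_j}|+\|\Delta\bm z_j\|^2\\
&\lesssim c'_j+\sqrt{c'_j\sigma_j}\,\|\bm z_j\| .
\end{align*}
Let $M=\max_W\|\bm z_j\|$ and $E=\sum_Wc'_j$. Summing and using $\sum_W\sigma_j\lesssim1$, we get $M^2-\min_W\|\bm z_j\|^2\lesssim E+\sqrt E\,M$. This implies (\ref{prop}).

If $P$ and $P'$ have a common sensor, then (\ref{P1}) and (\ref{one}) show that (\ref{hyp}) holds with $c'_j=c_j$, for either sign.

\textbf{Step 3: One survivor serves all of $S$ on $W_l$.}

Fix $l$ and put $E_l=\sum_{j\in W_l}c_j$. There are at most $n^22^n$ choices of $(a,b,d)$. So one choice satisfies (\ref{two}) on a set $W'\subseteq W_l$ with $\sum_{W'}\sigma_j\gtrsim1$.

Let $j\in W'$. We have $\|\bm v_j\|^2_{\bm F^{P_i}_j}\le\lambda_{\min}(\bm F_j)\le c_j$. By (\ref{angle}) for the matrix $\bm F^{P_i}_j$, together with (\ref{P1}) and (\ref{two}),
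\[
\sigma_j\rho^2(\bm x^{P_i}_j,\bm v_j)\lesssim c_j,\qquad i\in S\cup\{0\}.
\]
Now fix $i\in S$. The triangle inequality gives $\sigma_j\rho^2(\bm x^{P_0}_j,\bm x^{P_i}_j)\lesssim c_j$ on $W'$. Summing over $W'$, we find an index in $W'$ and a sign for which $\bm z_j=\bm x^{P_0}_j\pm\bm x^{P_i}_j$ satisfies $\|\bm z_j\|^2\lesssim E_l$. The pairs $P_0$ and $P_i$ share the sensor $d(i)$. So by Step 2, $\|\bm z_j\|^2\lesssim E_l$ on all of $W_l$. By (\ref{P1}) and (\ref{hyp}),
\[
\|\bm x^{P_0}_j\|^2_{\bm F^i_j}\le2c_j+2\|\bm z_j\|^2_{\bm F_j}\lesssim c_j+\sigma_jE_l,\qquad j\in W_l .
\]
Denote the sequence $\{\bm x^{P_0}_j\}$ selected for $W_l$ by $\{\bm\xi^l_j\}$. Summing over $i\in S$ and $j\in W_l$, we obtain
\begin{equation}\label{local}
\sum_{j\in W_l}\|\bm\xi^l_j\|^2_{\bm F_j}\lesssim E_l .
\end{equation}

\textbf{Step 4: Joining the selected survivors.}

For $l\ge2$ and $j\in J_l=W_{l-1}\cap W_l$, put
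\[
c'_j=c_j+\|\bm\xi^{l-1}_j\|^2_{\bm F_j}+\|\bm\xi^l_j\|^2_{\bm F_j}.
\]
This sequence is summable, by (\ref{local}) and $\sum_lE_l\le2\sum_jc_j$. By (\ref{angle}), $\sigma_j\rho^2(\bm\xi^{l-1}_j,\bm\xi^l_j)\le4c'_j$. Since $s_l\ge1$, we can change the signs of the sequences $\bm\xi^2,\bm\xi^3,\dots$ successively so that the vectors $\bm z_j=\bm\xi^l_j-\bm\xi^{l-1}_j$, $j\in J_l$, satisfy $\min_{J_l}\|\bm z_j\|^2\le4\sum_{J_l}c'_j$. Also $\|\bm z_j\|^2_{\bm F_j}\le2c'_j$, so Step 2 applies and gives $\max_{J_l}\|\bm z_j\|^2\lesssim\sum_{J_l}c'_j$. Therefore
\begin{equation}\label{zsum}
\bm z_j\to0,\qquad\sum_j\sigma_j\|\bm z_j\|^2<\infty .
\end{equation}

For $j\in J_l$, $l\ge2$, define
\[
\chi_j=\frac1{s_l}\sum_{p\in J_l,\,p<j}\sigma_p,\qquad\bm x_j=(1-\chi_j)\bm\xi^{l-1}_j+\chi_j\bm\xi^l_j .
\]
Then $\|\bm x_j\|\to1$ and $\|\bm x_j\|^2_{\bm F_j}\le c'_j$. With $\chi^+_j=\chi_j+\sigma_j/s_l\in[0,1]$, we have
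\[
\Delta\bm x_j=(1-\chi^+_j)\Delta\bm\xi^{l-1}_j+\chi^+_j\Delta\bm\xi^l_j+\frac{\sigma_j}{s_l}\bm z_j .
\]
This also holds at the last index of $J_l$, where $\chi^+_j=1$. Apply (\ref{P2}) to the first two terms, and apply (\ref{move}) with $\bm x=\bm\xi^{l-1}_j$ to the third. It follows that $\{\bm x_j\}$ has costs $O(c'_j+\sigma_j\|\bm z_j\|^2)$ for $S$. These are summable by (\ref{zsum}). By Remark \ref{norm} and Lemma \ref{crit}, $S$ fails. \eop

\end{document}
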